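\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.05in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{A sharp sampling threshold for sparse drift estimation in high-dimensional Ornstein--Uhlenbeck models}
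\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of one $s$-sparse row of the drift matrix of a stationary $p$-dimensional Ornstein--Uhlenbeck process from $n$ observations at step $\Delta$, the other rows being nuisance parameters. The drift entries are bounded by $M$, and the diagonal noise matrix and the stationary covariance are well conditioned. Under growth conditions on $s$, $p$ and $\Delta$, the minimax $l_\infty$ rate has a threshold at $Mp\Delta=\pi^2$. Below it, a Dantzig selector with a multistep score attains the rate $\sqrt{\log p/(n\Delta)}$ of continuous observation. Above it, rows with different supports can generate exactly the same sampled law, and the rate acquires the additional term $\min(sp\Delta^2,1)$. If every row has at most $q\le p/2$ non-zero entries, the threshold is $Mq\Delta=2\pi$ and $q$ replaces $p$ in the additional term. In that case we also find its exact constant, $M^3/(4\pi^2)$, when the covariance is the identity, $s\to\infty$, and the term dominates and tends to zero. Finally, for fixed $s\ge3$ and above the threshold, the normal limit of the two step estimator is attainable uniformly if and only if $nq^2\Delta^5\to0$, where $q=p$ for unrestricted rows.
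\end{abstract}

\section{Introduction}\label{sec:intro}
Error bounds for discretely observed diffusions consist of a stochastic term and a discretization term. For smooth parametric models of fixed dimension, the second term reflects only the choice of estimator: the classical condition $n\Delta^2\to0$ was weakened to $n\Delta^3\to0$ by \citet{yoshida} and to $n\Delta^k\to0$, for any $k$, by \citet{kessler}. This paper shows that in high dimension there is a discretization error that no estimator can remove, and determines when it appears and how large it is.

Consider the stationary solution $Y_t=(X_t,Z_t^\top)^\top\in\R\times\R^{p-1}$ of
\begin{equation}\label{model}
\dr Y_t=AY_t\,\dr t+\Sigma\,\dr W_t,\qquad \Sigma=\diag(\sigma_1,\ldots,\sigma_p),
\end{equation}
observed at times $0,\Delta,\ldots,n\Delta$. The parameter of interest is the first row $\theta_0^\top=(\alpha_0,\beta_0^\top)$ of $A$, where $\beta_0$ has at most $s$ non-zero entries. The other rows, which drive the covariate $Z$, are unknown and need not be sparse. This is the model of Section 4.2 of \citet{ft}. They apply the Dantzig selector of \citet{ct} to the Euler score
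\begin{equation}\label{euler}
\psi_n^{\rm E}(\theta)=\frac1n\sum_{k=0}^{n-1}Y_{k\Delta}\left\{\frac{X_{(k+1)\Delta}-X_{k\Delta}}{\Delta}-\theta^\top Y_{k\Delta}\right\},
\end{equation}
select variables by thresholding, and refit. Their general $l_\infty$ bound is governed by $\sqrt{\log p/(n\Delta)}+s\Delta^{1/2}$, up to factors that may depend on $p$, and they assume $\Delta\asymp n^{-\zeta}$ with $1/2<\zeta<1$. We ask how far this bound and this sampling condition can be improved.

Suppose that the entries of $A$ are bounded by $M$ and that each row has at most $q$ non-zero entries. Put
\begin{equation}\label{rates}
\eps_n=\sqrt{\frac{\log p}{n\Delta}},\qquad \rho_n=\frac{M^3sq\Delta^2}{4\pi^2}.
\end{equation}
Let $\Sigma$ and the stationary covariance be well conditioned in the sense of Assumption \ref{ass:model}, and let $s\ge2$, $p\to\infty$, $s\eps_n\to0$ and $s\Delta\log^2n\to0$. The minimax $l_\infty$ rate is then as follows, each inequality being required to hold with a fixed margin.
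\begin{center}
\begin{tabular}{l|cc}
 & rate $\eps_n$ & rate $\eps_n+\min(\rho_n,1)$\\ \hline
unrestricted rows, $q=p$ & $Mp\Delta<\pi^2$ & $Mp\Delta>\pi^2$\\
sparse rows, $q\le p/2$ & $Mq\Delta<2\pi$ & $Mq\Delta>2\pi$
\end{tabular}
\end{center}
At the threshold $\rho_n$ has order $s\Delta$, so the rate jumps there whenever $\eps_n=o(s\Delta)$.

The lower bound, given in Section \ref{sec:lower}, rests on aliasing, that is, on the fact that $e^{\Delta A}$ does not determine $A$. This phenomenon goes back to \citet{phillips} and \citet{hs}, and \citet{sims} studied the related distortion of sampled regressions. \citet{blevins} gave rank conditions under which linear restrictions restore identification. \citet{yue} gave the Nyquist condition, that the eigenvalues of $\Delta A$ have imaginary parts smaller than $\pi$ in modulus, together with examples of aliases having different zero patterns. An alias typically changes $A$ by a matrix of norm $2\pi/\Delta$. We show that a rapid rotation can be spread over bounded nuisance entries so that both candidate first rows remain sparse and differ in just two coordinates, by an amount that is asymptotically as large as possible.

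The upper bound is given in Section \ref{sec:upper}. Sparse drift estimation from a continuous path was studied by \citet{gm}, \citet{cmp} and \citet{ds}. For discrete data, the work closest to ours, besides \citet{ft}, is that of \citet{fujimori}, \citet{app} and \citet{dj}. The last of these estimates the whole matrix and bounds the squared discretization error by a multiple of $\Delta^2\|A\|_F^4$ when $\Delta\|A\|_F$ is bounded. Remark 2.5 of \citet{app} raises the question of relaxing the sampling condition as in fixed dimension. These papers give upper bounds on the discretization error of particular estimators, and we know of no earlier minimax lower bound for it. Our score combines a lagged instrument with the multistep formula of maximal order of \citet{dahlquist}. Its one-step case is the trapezoidal approximation analysed by \citet{sargan}, and multistep formulas were used to learn deterministic dynamics by \citet{kd}.

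The paper makes three contributions. The first is the minimax rate above, with its sharp threshold. Beyond the threshold, and as long as $\rho_n\to0$, the estimator of \citet{ft} with a suitable tuning parameter turns out to be rate optimal. The second is an exact constant. Suppose that the covariance is the identity, $s\to\infty$, $\eps_n=o(\rho_n)$ and $\rho_n\to0$. Then the minimax error is asymptotic to $\rho_n$, and the smallest signal that permits variable selection is asymptotic to $2\rho_n$. This holds above the threshold for sparse rows, and for $Mp\Delta>4\pi$ for unrestricted rows. The third concerns two step estimation with fixed $s\ge3$: above the threshold, $nq^2\Delta^5\to0$ is necessary and sufficient for the normal limit to be attainable uniformly.

Section \ref{sec:minimax} combines the two bounds to obtain these results, and Section \ref{sec:proofs} contains the longer proofs.

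We write $\|x\|_r$ for the $l_r$ norm of a vector and $\|B\|_r$ for the induced operator norm of a matrix. The Frobenius norm is $\|B\|_F$, and $\|B\|_{\max}=\max_{i,j}|B_{ij}|$. For an index set $T$, the corresponding sub-vector and sub-matrix are $x_T$ and $B_{T,T}$, and $\one_T$ is the indicator vector. The canonical basis is $(e_j)$, and $x\wedge y=xy^\top-yx^\top$. The quantities $p,q,s,\Delta$ depend on $n$, and limits are taken as $n\to\infty$. We put $\Omega=2\pi/\Delta$, $T_0=\{j:\theta_{0j}\ne0\}$ and $\theta_{\min}=\min_{j\in T_0}|\theta_{0j}|$.

\section{Indistinguishable sparse drifts for linear models of diffusion processes}\label{sec:lower}
Fix constants $M>0$, $\kappa\ge1$ and $0<\underline\sigma\le\overline\sigma$ such that $\varsigma:=\underline\sigma^2/2\le M$. Let $\cM_n$ be the set of pairs $(A,\Sigma)$ with the following properties.
\begin{assumption}\label{ass:model}
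\begin{itemize}
\item[(i)] $\|A\|_{\max}\le M$, each row of $A$ has at most $q$ non-zero entries, and $\beta_0$ has at most $s$ non-zero entries.
\item[(ii)] $\underline\sigma\le\sigma_j\le\overline\sigma$ for every $j$.
\item[(iii)] The eigenvalues of $A$ have negative real parts, and the stationary covariance $V$ satisfies $\|V\|_\infty\le\kappa$ and $\|V^{-1}\|_\infty\le\kappa$.
\end{itemize}
\end{assumption}
The initial value $Y_0\sim\mathcal N_p(0,V)$ is independent of the standard Brownian motion $W$. Recall that
\begin{equation}\label{lyap}
AV+VA^\top=-\Sigma^2,\qquad \E[Y_tY_0^\top]=e^{tA}V,\quad t\ge0.
\end{equation}
Since $V$ is symmetric, (iii) implies $\|V^{\pm1}\|_2\le\kappa$. In particular, $\kappa=1$ means that $V=I$. Condition (iii) replaces the lower bound on the factor $F_\infty(T_0,V)$ used by \citet{ft}. That factor has order $|T_0|^{-1/2}$ even for $V=I$, and we wish to let $s$ grow.

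\begin{assumption}\label{ass:growth}
\begin{itemize}
\item[(i)] $2\le s<q$. Either $q\le p/2$ for all $n$ (the \emph{row-sparse design}) or $q=p$ for all $n$ (the \emph{dense design}).
\item[(ii)] $p\to\infty$, $s\Delta\to0$ and $s\eps_n\to0$.
\end{itemize}
\end{assumption}
Put $\nu_n=M\Delta\min(q,2p/\pi)$. This equals $Mq\Delta$ in the row-sparse design and $2Mp\Delta/\pi$ in the dense design. We distinguish two regimes:
\begin{itemize}
\item[(Sub)] $\limsup\nu_n<2\pi$ and $s\Delta\log^2n\to0$;
\item[(Sup)] $\liminf\nu_n>2\pi$.
\end{itemize}
The letter $C$ denotes positive constants that depend only on $M,\kappa,\underline\sigma,\overline\sigma$ and, under (Sub), on $2\pi-\limsup\nu_n$.

All our examples have the form
\begin{equation}\label{iso}
A=-\varsigma I+S,\qquad \Sigma=\underline\sigma I,\qquad S^\top=-S.
\end{equation}
By \eqref{lyap}, they satisfy $V=I$ and $\E[Y_{k\Delta}Y_0^\top]=e^{-k\varsigma\Delta}(e^{\Delta S})^k$. The law of the sampled Gaussian sequence therefore depends on $S$ only through $e^{\Delta S}$. The next lemma produces a direction that $e^{\Delta S}$ fixes although $S$ need not annihilate it.

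\begin{lem}\label{lem:alias}
Partition $\{2,\ldots,p\}$ into $J$ and $H$. Let $x,y\in\R^p$ be supported on $J$, let $u,v$ be orthonormal vectors supported on $H$, and let $\xi,\omega\in\R$ satisfy
\begin{equation}\label{resonance}
\xi(\Omega^2-\|x\|_2^2)=x^\top y,\qquad \omega^2=\Omega^2-\|y\|_2^2-\xi x^\top y.
\end{equation}
Let $K$ be skew-symmetric and supported on $H\times H$, with $Ku=\omega v$ and $Kv=-\omega u$. Put
\[
S=e_1\wedge x+v\wedge y+K.
\]
Then $e^{\Delta S}z=z$ for every $z$ supported on $J$ such that $x^\top z=\xi y^\top z$.
\end{lem}
\begin{proof}
We have $Se_1=-x$, $Sv=-y-\omega u$ and $Su=\omega v$. Also $Sh=(x^\top h)e_1+(y^\top h)v$ for every $h$ supported on $J$. For $w=\xi e_1+v$, this gives $Sw=-(\xi x+y+\omega u)$ and, by \eqref{resonance},
\[
S^2w=-(\xi\|x\|_2^2+x^\top y)e_1-(\xi x^\top y+\|y\|_2^2+\omega^2)v=-\Omega^2w.
\]
Since $Sz=(y^\top z)w$ and $\Omega\Delta=2\pi$,
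\[
e^{\Delta S}z-z=\int_0^\Delta e^{tS}Sz\,\dr t
=(y^\top z)\int_0^\Delta\left\{\cos(\Omega t)w+\frac{\sin(\Omega t)}{\Omega}Sw\right\}\dr t=0.\qedhere
\]
\end{proof}

Put $\chi=1$ in the row-sparse design, and also in the dense design if $\liminf Mp\Delta>4\pi$. Otherwise put $\chi=1/2$.

\begin{thm}\label{thm:alias}
Let Assumption \ref{ass:growth} and {\rm(Sup)} hold, and let $k=s-1$ or $k=s-2\ge1$. There is a sequence
\[
r_n=\min\left\{(\chi+o(1))\frac ks\rho_n,\ \frac M{12}\right\}
\]
with the following property. For all large $n$ and every $r\in(0,r_n]$, the class $\cM_n$ contains two models of the form \eqref{iso} under which $(Y_{i\Delta})_{i\ge0}$ has the same law, and whose first rows are
\[
\theta^\pm=(-\varsigma,\underbrace{M,\ldots,M}_{k},\ \beta_*\pm r,\ \beta_*\mp r,\ 0,\ldots,0)^\top.
\]
Here $\beta_*=r$ if $k=s-1$, so that the supports differ, and $\beta_*=M/2$ if $k=s-2$, so that they agree.
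\end{thm}
\begin{proof}
Let $J=\{2,\ldots,k+3\}$ and $H=\{k+4,\ldots,p\}$. Since $s\Delta\to0$ and $q\Delta$ is bounded away from zero, $s=o(q)$.

We first choose a skew-symmetric matrix $K_0$ supported on $H\times H$ with $\|K_0\|_{\max}=1$, and orthonormal vectors $u,v$ with $K_0u=\mu v$ and $K_0v=-\mu u$.
\begin{itemize}
\item[(a)] In the row-sparse design, take disjoint sets $H_1,H_2\subset H$ of size $d=q-s-2$. Put $K_0=\one_{H_1}\wedge\one_{H_2}$, $v=\one_{H_1}/\sqrt d$ and $u=\one_{H_2}/\sqrt d$. Then $\mu=d$ and $\|v\|_\infty^{-2}=d$.
\item[(b)] In the dense design with $\chi=1$, use the same $K_0$ with $d=\lfloor(p-s-2)/2\rfloor$. Put $v=(\one_{H_1}+\one_{H_2})/\sqrt{2d}$ and $u=(\one_{H_2}-\one_{H_1})/\sqrt{2d}$. Then $\mu=d$ and $\|v\|_\infty^{-2}=2d$.
\item[(c)] Otherwise, label $d=p-s-2$ elements of $H$ by $1,\ldots,d$, and put $(K_0)_{jl}=\sgn(l-j)$ on them. With $\varpi=e^{\mi\pi/d}$, the identity $\varpi^d=-1$ gives
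\[
\sum_{l=1}^d\sgn(l-j)\varpi^l=\sum_{l=j+1}^{j+d-1}\varpi^l=\mi\cot\left(\frac\pi{2d}\right)\varpi^j.
\]
So we may take $v_j+\mi u_j=\sqrt{2/d}\,\varpi^j$. These vectors are orthonormal because $\sum_j\varpi^{2j}=0$. Then $\mu=\cot(\pi/(2d))\sim2p/\pi$ and $\|v\|_\infty^{-2}=d/2$.
\end{itemize}
In each case $\|v\|_\infty^{-2}\sim\chi q$, and $M\mu\ge\Omega$ for large $n$. Define
\[
r_n=\min\left\{\frac{kM^3}{\Omega^2\|v\|_\infty^2},\ \frac M{12}\right\},
\]
which has the stated form.

Given $r\le r_n$, put $\ell=\Omega\sqrt{r/(kM)}$ and $\xi=r/\ell=kM\ell/\Omega^2$. Then
\begin{equation}\label{ell}
\ell\|v\|_\infty\le M,\qquad (k+2)\ell^2\le3k\ell^2\le\Omega^2/4.
\end{equation}
Define $x$ and $y$, supported on $J$, by
\[
x_J=(M,\ldots,M,\beta_*+r,\beta_*-r)^\top,\qquad y_J=(\ell',\ldots,\ell',\ell,-\ell)^\top,
\]
where $\ell'=\ell\{1-(\|x\|_2^2+2\ell^2)/\Omega^2\}$. For large $n$ we have $\|x\|_2^2\le sM^2\le\Omega^2/2$. Hence $0<\ell'\le\ell$ and $\|y\|_2^2\le\Omega^2/4$. Moreover,
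\[
x^\top y=kM\ell'+2r\ell=\xi(\Omega^2-\|x\|_2^2-2\ell^2)+2\xi\ell^2,
\]
which is the first equation of \eqref{resonance}. Consequently
\[
0\le\xi x^\top y=\frac{(x^\top y)^2}{\Omega^2-\|x\|_2^2}\le\|y\|_2^2\le\frac{\Omega^2}4,
\]
and the second equation has a solution $\omega\in(0,\Omega]$.

Let $S$ be the matrix of Lemma \ref{lem:alias} with $K=(\omega/\mu)K_0$. Its three summands have disjoint supports and zero diagonals. Their entries are bounded by $M$, by \eqref{ell} and $M\mu\ge\Omega$. In case (a), each row of $A=-\varsigma I+S$ has at most $1+(k+2)+d\le q$ non-zero entries. The first row is $\theta^+$, which has $s$ non-zero off-diagonal entries. So this model belongs to $\cM_n$.

Finally, $z=e_{k+2}-e_{k+3}$ satisfies $x^\top z=2r=\xi y^\top z$. By Lemma \ref{lem:alias}, the orthogonal matrix $e^{\Delta S}$ fixes $z$. It therefore commutes with $\Pi=I-zz^\top$, the matrix that exchanges coordinates $k+2$ and $k+3$. Thus $e^{\Delta\Pi S\Pi}=e^{\Delta S}$. The model defined by $\Pi S\Pi$ belongs to $\cM_n$, has the same sampled law, and has first row $\theta^-$.
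\end{proof}

\begin{rem}
These models have identity covariance and normal drift matrices whose eigenvalues all have real part $-\varsigma$. Neither collinearity nor slow mixing is involved. For fixed $s$, they meet the conditions on $A$ and $V$ in Section 4.2 of \citet{ft}. In the row-sparse design, $A$ has at most $p+2q^2$ non-zero entries, so the whole matrix is sparse when $q\le\sqrt p$.
\end{rem}

\begin{rem}\label{rem:nyquist}
In the row-sparse design, the threshold $2\pi$ is twice the Nyquist value. Indeed, if $|H_1|=|H_2|=d=q-1$, the matrices $S=\pm\pi(d\Delta)^{-1}\one_{H_1}\wedge\one_{H_2}$ give the same $e^{\Delta S}$, and their entries are bounded by $M$ as soon as $M(q-1)\Delta\ge\pi$. From that point on, $A$ is not identified, and neither is a first row with $q$ non-zero entries. The next section shows that a sparse first row can still be estimated at rate $\eps_n$ up to $2\pi$.
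\end{rem}

\section{Estimation via the Dantzig selector with a multistep score}\label{sec:upper}
For an integer $m\ge1$, let $h_l=\sum_{i=1}^li^{-1}$, with $h_0=0$, and put
\[
b_l=\binom ml^2\Big/\binom{2m}m\quad(0\le l\le m),\qquad
c_l=2\sum_{i=l+1}^mb_i(h_i-h_{m-i})\quad(0\le l<m).
\]
With $N=n-m+1$, define
\begin{equation}\label{score}
\psi_n(\theta)=\frac1N\sum_{k=0}^{N-1}Y_{k\Delta}\left\{\sum_{l=0}^{m-1}c_l\frac{X_{(k+l+1)\Delta}-X_{(k+l)\Delta}}\Delta-\sum_{l=0}^mb_l\,\theta^\top Y_{(k+l)\Delta}\right\}.
\end{equation}
The cases $m=1$ and $m=2$ correspond to the trapezoidal rule and Simpson's rule. The score is affine in $\theta$:
\[
\psi_n(\theta)=\psi_n(\theta_0)-G_n(\theta-\theta_0),\qquad
G_n=\frac1N\sum_{k=0}^{N-1}\sum_{l=0}^mb_lY_{k\Delta}Y_{(k+l)\Delta}^\top.
\]
We consider the estimators
\[
\hat\theta_n\in\argmin_{\|\psi_n(\theta)\|_\infty\le\lambda_n}\|\theta\|_1,\qquad
\hat T_n=\{j:|\hat\theta_{nj}|>3\kappa\lambda_n\},\qquad
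\check\theta_n=\hat\theta_n+\psi_n(\hat\theta_n),
\]
with $\hat\theta_n=0$ if the constraint set is empty. The last estimator is the usual one-step correction for $V=I$; compare \citet{zz}.

The bias of the score is governed by the functions
\begin{equation}\label{f}
f_m(w)=\sum_{l=0}^{m-1}c_l\int_l^{l+1}e^{wt}\,\dr t-\sum_{l=0}^mb_le^{wl},\qquad g_m(w)=\frac{f_m(w)}{w^2}.
\end{equation}
\begin{lem}\label{lem:scheme}
\begin{itemize}
\item[(i)] Both $(b_l)$ and $(c_l)$ are probability vectors, and $g_m$ is entire.
\item[(ii)] For every $\delta\in(0,1)$ there is $C_\delta$ such that $|g_m(w)|\le C_\delta e^{-m/C_\delta}$ whenever $-1\le\re w\le0$ and $|\im w|\le2\pi-\delta$.
\item[(iii)] The supremum of $|g_m|$ over $\{\re w\le0\}$ is finite, and it tends to $1/(4\pi^2)$ as $m\to\infty$.
\end{itemize}
\end{lem}
The proof is given in Subsection \ref{subsec:pf3}. Part (ii) accounts for the threshold and part (iii) for the constant in $\rho_n$. We let the number of steps grow as follows.

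\begin{assumption}\label{ass:m}
The sequence $m=m_n$ satisfies $m\to\infty$ and $m^2s\Delta(1+q\Delta)\to0$. In addition, either (Sub) holds and $m/\log n\to\infty$, or (Sup) holds.
\end{assumption}
Under Assumption \ref{ass:growth}, such a sequence exists in the regime (Sub), where $q\Delta$ is bounded. In the regime (Sup), it exists if and only if $\rho_n\to0$. Since $m\Delta\to0$ and $n\Delta\to\infty$, we have $N/n\to1$.

\begin{prop}\label{prop:score}
Under Assumptions \ref{ass:growth} and \ref{ass:m}, the following statements hold uniformly over $\cM_n$ for large $n$.
\begin{itemize}
\item[(i)] The bias $\|\E\psi_n(\theta_0)\|_\infty$ is $o(1/n)$ under {\rm(Sub)}, and at most $(\kappa+o(1))\rho_n$ under {\rm(Sup)}.
\item[(ii)] With probability at least $1-4/p$, we have $\|G_n-V\|_{\max}\le C(\eps_n+m\Delta+qm^2\Delta^2)$ and
\[
\|\psi_n(\theta_0)-\E\psi_n(\theta_0)\|_\infty\le
\begin{cases}C\eps_n&\text{under {\rm(Sub)}},\\ C\eps_n+Cs\eps_n\rho_n&\text{under {\rm(Sup)}}.\end{cases}
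\]
\item[(iii)] Under {\rm(Sup)}, the Euler score \eqref{euler} has bias at most $C\rho_n$. It satisfies {\rm(ii)} with $m=1$ and $G_n=n^{-1}\sum_{k<n}Y_{k\Delta}Y_{k\Delta}^\top$.
\end{itemize}
\end{prop}
This proposition is also proved in Subsection \ref{subsec:pf3}. It yields the error bounds.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{ass:growth} and \ref{ass:m} hold. Fix $\delta>0$ and a sufficiently large constant $C_0$. Put $\lambda_n=C_0\eps_n$ under {\rm(Sub)} and $\lambda_n=C_0\eps_n+(\kappa+\delta)\rho_n$ under {\rm(Sup)}. With probability tending to one uniformly over $\cM_n$:
\begin{itemize}
\item[(i)] $\|\hat\theta_n-\theta_0\|_\infty\le3\kappa\lambda_n$, and hence $\hat T_n=T_0$ if $\theta_{\min}>6\kappa\lambda_n$;
\item[(ii)] if $\kappa=1$, then $\|\check\theta_n-\theta_0\|_\infty\le(1+\delta)\lambda_n$.
\end{itemize}
Under {\rm(Sup)}, statement {\rm(i)} also holds for the Dantzig selector based on the Euler score, with $\lambda_n=C_0(\eps_n+\rho_n)$.
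\end{thm}
\begin{proof}
By Proposition \ref{prop:score} and $s\eps_n\to0$, there is a deterministic sequence $\delta_n\to0$ such that, for large $n$,
\[
\|\psi_n(\theta_0)\|_\infty\le\lambda_n,\qquad 2(s+1)\|G_n-V\|_{\max}\le\delta_n
\]
with probability at least $1-4/p$. We work on this event and put $v=\hat\theta_n-\theta_0$. Since $\theta_0$ is feasible, $\|\hat\theta_n\|_1\le\|\theta_0\|_1$. This gives $\|v_{T_0^c}\|_1\le\|v_{T_0}\|_1$, and so $\|v\|_1\le2(s+1)\|v\|_\infty$. Feasibility of both vectors gives $\|G_nv\|_\infty\le2\lambda_n$. Therefore
\[
\|v\|_\infty\le\kappa\|Vv\|_\infty\le2\kappa\lambda_n+\kappa\delta_n\|v\|_\infty,
\]
which proves (i) once $\kappa\delta_n\le1/3$. The same argument applies to the Euler score.

If $\kappa=1$, then $V=I$ and $\check\theta_n-\theta_0=\psi_n(\theta_0)+(V-G_n)v$. The $l_\infty$ norm of this vector is at most $(1+3\delta_n)\lambda_n$, which proves (ii).
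\end{proof}

\section{Applications to minimax estimation and two step estimation}\label{sec:minimax}
\subsection{Minimax rates and variable selection}
Let $\cR_n$ be the infimum of the numbers $r>0$ for which some estimator $\bar\theta_n$, based on $Y_0,Y_\Delta,\ldots,Y_{n\Delta}$, satisfies
\[
\sup_{\cM_n}\Prob(\|\bar\theta_n-\theta_0\|_\infty>r)\le1/4.
\]
The stochastic term is bounded below by a standard information argument. Bounds of this type appear in \citet{bim} and \citet{ds}, and Subsection \ref{subsec:pf4} gives a proof for our class.
\begin{prop}\label{prop:fano}
Under Assumption \ref{ass:growth}, $\cR_n\ge\sqrt\varsigma\,\eps_n/2$ for large $n$. This remains true if the whole path on $[0,n\Delta]$ is observed.
\end{prop}
We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:growth} hold.
\begin{itemize}
\item[(i)] Under {\rm(Sub)}, $\cR_n\asymp\eps_n$.
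\item[(ii)] Under {\rm(Sup)}, $\cR_n\asymp\eps_n+\min(\rho_n,1)$.
\item[(iii)] Suppose that {\rm(Sup)} holds, $\kappa=1$, $\rho_n\to0$ and $\eps_n=o(\rho_n)$. Then
\[
\chi\left(1-\frac1s\right)-o(1)\le\frac{\cR_n}{\rho_n}\le1+o(1).
\]
Moreover, fix $\delta\in(0,1)$. Some selector recovers $T_0$ with probability tending to one, uniformly over the models with $\theta_{\min}\ge(2+\delta)\rho_n$. For large $n$, every selector fails with probability at least $1/2$ under some model with $\theta_{\min}\ge(2-\delta)\chi(1-1/s)\rho_n$.
\end{itemize}
In particular, if $\chi=1$ and $s\to\infty$ in {\rm(iii)}, then $\cR_n\sim M^3sq\Delta^2/(4\pi^2)$.
\end{thm}
\begin{proof}
Part (i) follows from Proposition \ref{prop:fano} and Theorem \ref{thm:upper}.

Under (Sup), take the two models of Theorem \ref{thm:alias} with $k=s-1$ and $r=r_n$. For $r'<r_n$, the two events $\{\|\bar\theta_n-\theta^\pm\|_\infty\le r'\}$ are disjoint. One of them has probability at most $1/2$ under the common sampled law. Hence $\cR_n\ge r_n$. Together with Proposition \ref{prop:fano}, this gives the lower bounds on $\cR_n$ in (ii) and (iii).

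For the upper bound in (ii), it suffices to consider subsequences along which $\rho_n$ either tends to zero or is bounded away from zero. In the first case Theorem \ref{thm:upper}(i) applies. In the second, the estimator $0$ shows that $\cR_n\le M$. The upper bound in (iii) follows from Theorem \ref{thm:upper}(ii), in which $\delta$ is arbitrary.

For selection, tune $\check\theta_n$ so that its error is at most $(1+\delta/3)\rho_n$ with probability tending to one, and threshold it at that level. This recovers $T_0$ if $\theta_{\min}\ge(2+\delta)\rho_n$. Conversely, the two models above have different supports and the same sampled law. For large $n$ both have $\theta_{\min}=2r_n\ge(2-\delta)\chi(1-1/s)\rho_n$.
\end{proof}

\begin{rem}
\begin{itemize}
\item[(i)] Exact aliasing needs a resonance, but generic identifiability does not improve the rate. For fixed $n$, the law of the data is continuous in $(A,\Sigma)$ in total variation. The bound $\cR_n\ge r_n$ therefore persists if $\cM_n$ is replaced by any dense subset.
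\item[(ii)] We do not treat the boundary case $\nu_n\to2\pi$, the range $p/2<q<p$, or adaptation to $s$ and $q$. In the dense design with $\pi^2<Mp\Delta\le4\pi$, our upper and lower constants differ by a factor of two as $s\to\infty$.
\end{itemize}
\end{rem}

\subsection{Sampling conditions for the two step estimator}
Let $s$ be fixed, and fix $0<\vartheta\le\min(\varsigma,M/4)$. Call a sequence of models in $\cM_n$ \emph{separated} if $\theta_{\min}\ge\vartheta$ and $|T_0|$ does not depend on $n$. An estimator $\bar\theta_n$ has the \emph{uniform oracle property} if, along every separated sequence,
\begin{equation}\label{oracle}
\Prob(\bar\theta_{nT_0^c}=0)\to1,\qquad
\frac{\sqrt{n\Delta}}{\sigma_1}V_{T_0,T_0}^{1/2}(\bar\theta_n-\theta_0)_{T_0}\to^d\mathcal N_{|T_0|}(0,I).
\end{equation}
This is the normal limit obtained by \citet{ft}. Following their second step, we define $\tilde\theta_n$ as the solution of
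\[
\psi_n(\theta)_{\hat T_n}=0,\qquad \theta_{\hat T_n^c}=0,
\]
and put $\tilde\theta_n=0$ if there is no unique solution.

\begin{thm}\label{thm:twostep}
Let Assumption \ref{ass:growth} hold with $s\ge3$ fixed.
\begin{itemize}
\item[(i)] Suppose that {\rm(Sub)} holds, or that {\rm(Sup)} holds and $nq^2\Delta^5\to0$. Then $\tilde\theta_n$, with $m$ and $\lambda_n$ as in Theorem \ref{thm:upper}, has the uniform oracle property.
\item[(ii)] Suppose that {\rm(Sup)} holds and $nq^2\Delta^5\not\to0$. Then no estimator has the uniform oracle property, even if $T_0$, $V$ and $\Sigma$ are known. If $nq^2\Delta^5\to\infty$, no estimator is $\sqrt{n\Delta}$-consistent along all separated sequences.
\end{itemize}
\end{thm}
The proof is given in Subsection \ref{subsec:pf4}. In part (ii) the law of the active coordinates varies with $n$, so there is no conflict with limit theorems in which that law is fixed.

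\subsection{Example: Polynomially growing dimension}
Consider the dense design with $s\ge3$ fixed, $\Delta=n^{-\zeta}$ and $p\asymp n^\gamma$, where $0<\zeta<1$ and $\gamma>0$. Suppose first that $\gamma\ne\zeta$. Theorems \ref{thm:main} and \ref{thm:twostep} show that $\cR_n\to0$ if and only if $\gamma<2\zeta$, and that the uniform oracle property is attainable if and only if
\[
\gamma<\max\left\{\zeta,\ \frac{5\zeta-1}2\right\}.
\]
Thus the restriction $\zeta>1/2$ can be dropped entirely when $\gamma<\zeta$. On the other hand, no $\zeta<1$ permits uniformly consistent estimation when $\gamma\ge2$, although $\eps_n\to0$.

If $\gamma=\zeta<1/3$ and $Mp\Delta\to c$, then
\[
\cR_n\asymp\begin{cases}n^{-(1-\zeta)/2}\sqrt{\log n},&c<\pi^2,\\ n^{-\zeta},&c>\pi^2.\end{cases}
\]
An arbitrarily small relative increase in the number of covariates can therefore change the exponent of the minimax rate.

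\section{Proofs}\label{sec:proofs}
\subsection{Matrix inequalities and concentration inequalities}
The first lemma collects three known results. They are due to \citet{pick}, \citet{vn} (stated here for the half-plane) and \citet{cp}, respectively. Let $\mathcal W(B)=\{x^*Bx:x\in\mathbb C^p,\ \|x\|_2=1\}$ be the numerical range of $B$.
\begin{lem}\label{lem:known}
Let $B$ be a $p\times p$ matrix and $g$ an entire function.
\begin{itemize}
\item[(i)] If $B$ is real and skew-symmetric, then $\|B\|_2\le\|B\|_{\max}\cot(\pi/(2p))$.
\item[(ii)] If $B+B^*$ is negative definite, then $\|g(B)\|_2\le\sup_{\re w\le0}|g(w)|$.
\item[(iii)] $\|g(B)\|_2\le(1+\sqrt2)\sup_{w\in\mathcal W(B)}|g(w)|$.
\end{itemize}
\end{lem}

The next lemma shows that the class $\cM_n$ contains essentially no frequency above $\nu_n/\Delta$, whatever the value of $\kappa$.
\begin{lem}\label{lem:matrix}
Let $(A,\Sigma)\in\cM_n$ and $B=V^{-1/2}AV^{1/2}$. Put $L_*=\kappa\overline\sigma^2/2$ and $\omega_*=\nu_n/\Delta+L_*$.
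\begin{itemize}
\item[(i)] $\mathcal W(B)\subset\{w:-L_*\le\re w\le-\varsigma/\kappa,\ |\im w|\le\omega_*\}$.
\item[(ii)] For $t\ge0$ and $\omega\in\R$,
\[
\|e^{tA}\|_2\le\kappa e^{-\varsigma t/\kappa},\qquad
\|(\mi\omega I-A)^{-1}\|_2\le\frac{\kappa}{\max(\varsigma/\kappa,\ |\omega|-\omega_*)}.
\]
\item[(iii)] $\|A^\top\theta_0\|_2\le M^2(s\sqrt q+\sqrt{s+1})$, and $\|V^{-1/2}AVe_j\|_2\le\sqrt\kappa(M\sqrt q+\overline\sigma^2)$ for every $j$.
\item[(iv)] $\|(e^{tA}-I)V\|_{\max}\le C(t+qt^2)$ for $t\ge0$.
\end{itemize}
\end{lem}
\begin{proof}
(i) By \eqref{lyap}, $B=S-L$, where $S$ is skew-symmetric and $L=V^{-1/2}\Sigma^2V^{-1/2}/2$ has eigenvalues in $[\varsigma/\kappa,L_*]$. It remains to show that $\|S\|_2\le\omega_*$. The matrix $S$ is similar to
\[
A^\circ=V^{1/2}SV^{-1/2}=A+\Sigma^2V^{-1}/2,
\]
so $\mi\|S\|_2$ is an eigenvalue of $A^\circ$. This gives $\|S\|_2\le\|A^\circ\|_\infty\le Mq+L_*$. If $x$ is a corresponding unit eigenvector, then Lemma \ref{lem:known}(i) also gives
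\[
\|S\|_2=\im(x^*A^\circ x)\le\|(A-A^\top)/2\|_2+L_*\le2Mp/\pi+L_*.
\]

(ii) By (i), $\|e^{tB}\|_2\le e^{-\varsigma t/\kappa}$. The norm of $(\mi\omega I-B)^{-1}$ is at most the reciprocal of the distance from $\mi\omega$ to $\mathcal W(B)$. Conjugation by $V^{1/2}$ costs at most a factor $\kappa$.

(iii) The first row of $A$ has $l_2$ norm at most $M\sqrt{s+1}$, and every row has $l_2$ norm at most $M\sqrt q$. This gives the first bound. The second follows from $AVe_j=-VA^\top e_j-\sigma_j^2e_j$.

(iv) Taylor's formula gives
\[
(e^{tA}-I)V=tAV+\int_0^t(t-r)Ae^{rA}AV\,\dr r.
\]
Here $\|AV\|_{\max}\le M\kappa$, and $|e_i^\top Ae^{rA}AVe_j|\le Cq$ by (ii) and (iii).
\end{proof}

For a sequence $U=(U_k)_{k\ge0}$ of centered, square integrable random variables, put
\[
\fs(U)^2=\Delta\sup\left\{\Var\Big(\sum_kx_kU_k\Big):\sum_kx_k^2\le1,\ (x_k)\text{ finitely supported}\right\}.
\]
Then $\fs$ satisfies the triangle inequality and is not increased by a forward shift. Suppose that $U_k=U(k\Delta)$ for a stationary process with covariance function $(2\pi)^{-1}\int_\R e^{\mi\omega t}\phi(\omega)\,\dr\omega$. Splitting the integral into intervals of length $\Omega$ and using Parseval's identity gives
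\begin{equation}\label{fold}
\fs(U)^2\le\sup_{\omega\in\R}\sum_{j\in\mathbb Z}\phi(\omega+j\Omega).
\end{equation}
The following lemma is a version of the spectral deviation bounds of \citet{bm}.

\begin{lem}\label{lem:hw}
Let $U$ and $U'$ be centered, jointly Gaussian, stationary sequences, and put $Q=N^{-1}\sum_{k<N}U_kU_k'$. Then $\Var Q\le2\Var(U_0)\fs(U')^2/(N\Delta)$. For every $x>0$, with probability at least $1-2e^{-x}$,
\[
|Q-\E Q|\le C\fs(U')\left\{\sqrt{\frac{x\Var(U_0)}{N\Delta}}+\frac{x\,\fs(U)}{N\Delta}\right\}.
\]
\end{lem}
\begin{proof}
Write $(U_k)_{k<N}=L\zeta$ and $(U'_k)_{k<N}=L'\zeta$, where $\zeta$ is a standard Gaussian vector. Then $NQ=\zeta^\top F\zeta$ with $F=L^\top L'$, and
\[
\|F\|_F^2\le\|L\|_F^2\|L'\|_2^2\le\frac{N\Var(U_0)\fs(U')^2}\Delta,\qquad
\|F\|_2\le\frac{\fs(U)\fs(U')}\Delta.
\]
The variance of $\zeta^\top F\zeta$ is at most $2\|F\|_F^2$. By the Hanson--Wright inequality \citep[Theorem 1.1]{rv}, its deviation from the mean exceeds $C(\|F\|_F\sqrt x+\|F\|_2x)$ with probability at most $2e^{-x}$.
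\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}\label{subsec:pf3}
\begin{proof}[Proof of Lemma \ref{lem:scheme}]
Put $a_l=2b_l(h_l-h_{m-l})$. For an entire function $\varphi$, the divided difference at the nodes $0,0,1,1,\ldots,m,m$ is the sum of the residues of $\varphi(t)/\prod_{l=0}^m(t-l)^2$. It equals
\[
\sum_{l=0}^m\frac{\varphi'(l)-2(h_l-h_{m-l})\varphi(l)}{\{l!(m-l)!\}^2}
=\frac1{(m!)^2}\binom{2m}m\sum_{l=0}^m\{b_l\varphi'(l)-a_l\varphi(l)\}.
\]
By the Hermite--Genocchi formula, its modulus is at most $\sup_{[0,m]}|\varphi^{(2m+1)}|/(2m+1)!$. Since $\binom{2m}m\ge4^m/(2\sqrt m)$, we obtain
\begin{equation}\label{hg}
\left|\sum_{l=0}^m\{a_l\varphi(l)-b_l\varphi'(l)\}\right|
\le\frac{\sup_{[0,m]}|\varphi^{(2m+1)}|}{(2m+1)\binom{2m}m^2}
\le\frac2{16^m}\sup_{[0,m]}|\varphi^{(2m+1)}|.
\end{equation}
Vandermonde's identity gives $\sum b_l=1$. Taking $\varphi(t)=1$ and $\varphi(t)=t$ in \eqref{hg} gives $\sum a_l=0$ and $\sum c_l=\sum la_l=1$. Since $a_l\le0$ for $l\le m/2$ and $a_l\ge0$ for $l\ge m/2$, the tail sums $c_l$ are non-negative.

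Write $b(z)=\sum b_lz^l$. Summation by parts gives
\begin{equation}\label{wf}
wf_m(w)=\sum_{l=0}^ma_le^{wl}-w\,b(e^w).
\end{equation}
Thus \eqref{hg} with $\varphi(t)=e^{wt}$, together with \eqref{f}, yields
\begin{equation}\label{fbound}
|f_m(w)|\le2\min\{1,(|w|/4)^{2m}\},\qquad \re w\le0.
\end{equation}
In particular, $f_m$ has a zero of order at least two at the origin. This proves (i).

Let $-1\le\re w\le0$, and write $w=w_0+2\pi\mi j$ with $j\in\mathbb Z$ and $|\im w_0|\le\pi$. By \eqref{fbound}, $|g_m(w_0)|\le\varrho^{2m-2}$, where $\varrho=\sqrt{1+\pi^2}/4<1$. By \eqref{wf},
\[
w^3g_m(w)=w_0^3g_m(w_0)-2\pi\mi j\,b(e^{w_0}).
\]
If $j\ne0$, then $|w|\ge|w_0|$ and $|w|\ge|j|(2\pi-|\im w_0|)$. Hence
\begin{equation}\label{gbound}
|g_m(w)|\le\varrho^{2m-2}+1_{\{j\ne0\}}\frac{2\pi|b(e^{w_0})|}{(2\pi-|\im w_0|)^3}.
\end{equation}
To bound $b$, extract the constant Fourier coefficient of $(1+z^{1/2}e^{\mi t})^m(1+z^{1/2}e^{-\mi t})^m$:
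\[
\binom{2m}mb(z)=\frac1{2\pi}\int_0^{2\pi}(1+z+2z^{1/2}\cos t)^m\,\dr t.
\]
If $\delta\le|\im w_0|\le\pi$ with $\delta\in(0,1)$, then $|1+e^{w_0}|\le2\cos(\delta/2)$. Therefore
\begin{equation}\label{bbound}
|b(e^{w_0})|\le2\sqrt m\left\{\frac{1+\cos(\delta/2)}2\right\}^m.
\end{equation}
In the rectangle of (ii), $j\ne0$ forces $|\im w_0|\ge\delta$. So \eqref{gbound} and \eqref{bbound} prove (ii).

By \eqref{fbound}, $g_m$ tends to zero at infinity in the left half-plane. Its supremum there is therefore finite and is attained on the imaginary axis. In \eqref{gbound}, use \eqref{bbound} if $|\im w_0|\ge\delta$ and $|b(e^{w_0})|\le1$ otherwise. This bounds the upper limit of the supremum by $2\pi/(2\pi-\delta)^3$ for every $\delta\in(0,1)$. Since $g_m(2\pi\mi)=1/(4\pi^2)$, part (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
By \eqref{model}, the expression in braces in \eqref{score} equals $\eta_k+D_k$ at $\theta=\theta_0$, where
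\begin{equation}\label{decomp}
\begin{split}
\eta_k&=\frac{\sigma_1}\Delta\sum_{l=0}^{m-1}c_l\big(W^1_{(k+l+1)\Delta}-W^1_{(k+l)\Delta}\big),\\
D_k&=\sum_{l=0}^{m-1}c_l\int_l^{l+1}\theta_0^\top Y_{(k+t)\Delta}\,\dr t-\sum_{l=0}^mb_l\,\theta_0^\top Y_{(k+l)\Delta}.
\end{split}
\end{equation}
Under (Sub), fix $\delta\in(0,1)$ such that $\Delta\omega_*\le2\pi-2\delta$ for large $n$.

(i) Since $\eta_k$ is independent of $Y_{k\Delta}$, \eqref{lyap} gives $\E\psi_n(\theta_0)^\top=\theta_0^\top f_m(\Delta A)V$. The $j$th coordinate of this vector is
\[
\Delta^2\theta_0^\top A\,g_m(\Delta A)AVe_j
=\Delta^2(V^{1/2}A^\top\theta_0)^\top g_m(\Delta B)\,V^{-1/2}AVe_j.
\]
By Lemma \ref{lem:matrix}(iii),
\begin{equation}\label{bias}
\|\E\psi_n(\theta_0)\|_\infty\le\kappa(1+Cq^{-1/2})M^3sq\Delta^2\|g_m(\Delta B)\|_2.
\end{equation}
Under (Sup), $q\to\infty$, and Lemmas \ref{lem:known}(ii) and \ref{lem:scheme}(iii) give $\|g_m(\Delta B)\|_2\le(1+o(1))/(4\pi^2)$. This is the required bound. Under (Sub), Lemma \ref{lem:matrix}(i) places $\mathcal W(\Delta B)$ in the rectangle of Lemma \ref{lem:scheme}(ii) for large $n$. By Lemma \ref{lem:known}(iii), the right-hand side of \eqref{bias} is then at most $C\rho_ne^{-m/C}$. This is $o(1/n)$, because $\rho_n\to0$ and $m/\log n\to\infty$.

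(ii) Let $Y^j=(e_j^\top Y_{k\Delta})_{k\ge0}$. Bounding the norm of its covariance matrix by the largest absolute row sum, and using Lemma \ref{lem:matrix}(ii), we get
\[
\fs(Y^j)^2\le C\Delta\sum_{k\in\mathbb Z}e^{-\varsigma|k|\Delta/\kappa}\le C.
\]
Since $(b_l)$ and $(c_l)$ are probability vectors, the same bound holds for $(\sum_lb_lY^j_{k+l})_{k\ge0}$, and $\fs(\eta)\le\sigma_1$.

The sequence $D$ is sampled from a stationary process with spectral density
\[
\phi(\omega)=|f_m(\mi\Delta\omega)|^2\,\|\theta_0^\top(\mi\omega I-A)^{-1}\Sigma\|_2^2.
\]
By \eqref{fbound} and Lemma \ref{lem:scheme}(iii), we have, uniformly in $m$,
\begin{equation}\label{flin}
|f_m(\mi x)|\le C|x|/(1+|x|),\qquad x\in\R.
\end{equation}
The identity $\mi\omega(\mi\omega I-A)^{-1}=I+A(\mi\omega I-A)^{-1}$ and Lemma \ref{lem:matrix}(ii), (iii) give
\[
|\omega|\,\|\theta_0^\top(\mi\omega I-A)^{-1}\|_2\le\|\theta_0\|_2+C\|A^\top\theta_0\|_2\le Cs\sqrt q.
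\]
Hence $\phi(\omega)\le Cs^2q\Delta^2(1+|\Delta\omega|)^{-2}$, and \eqref{fold} yields
\begin{equation}\label{Dsup}
\fs(D)^2\le Cs\rho_n.
\end{equation}

Under (Sub) we use another bound, based on $\|\theta_0\|_2^2\le Cs$. If $|\Delta\omega|\le2\pi-\delta$, then $\phi(\omega)\le Cse^{-m/C}$ by Lemmas \ref{lem:scheme}(ii) and \ref{lem:matrix}(ii). At most two terms of the sum in \eqref{fold} are of this kind. If $|\Delta\omega|>2\pi-\delta$, then $|\omega|-\omega_*\ge\delta|\omega|/(2\pi)$, and so $\phi(\omega)\le Cs/\omega^2$. Thus
\begin{equation}\label{Dsub}
\fs(D)^2\le Cs(e^{-m/C}+\Delta^2)\to0,
\end{equation}
where we used $s\le\eps_n^{-1}\le\sqrt n$ for large $n$.

Apply Lemma \ref{lem:hw} with $U=Y^j$ and $x=3\log p$ to the $p$ coordinates of $\psi_n(\theta_0)$ and the $p^2$ entries of $G_n$. With probability at least $1-4/p$,
\[
\|\psi_n(\theta_0)-\E\psi_n(\theta_0)\|_\infty\le C\{1+\fs(D)\}\eps_n,\qquad
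\|G_n-\E G_n\|_{\max}\le C\eps_n.
\]
The bounds on the score follow from \eqref{Dsub}, \eqref{Dsup} and $\sqrt{s\rho_n}\le1+s\rho_n$. Finally, $\E G_n^\top-V=\sum_lb_l(e^{l\Delta A}-I)V$. By Lemma \ref{lem:matrix}(iv), its entries are bounded by $C(m\Delta+qm^2\Delta^2)$.

(iii) The Euler score has the form \eqref{score} with $m=1$, $c_0=1$ and $(b_0,b_1)=(1,0)$. The function \eqref{f} becomes
\[
f^{\rm E}(w)=\int_0^1e^{wt}\,\dr t-1=f_1(w)+\frac{e^w-1}2.
\]
By \eqref{bias} with $m=1$, the term $f_1$ contributes at most $C\rho_n$ to the bias. By Lemma \ref{lem:matrix}(iv), the other term contributes at most $Cs(\Delta+q\Delta^2)$, which is at most $C\rho_n$ under (Sup). Since $|f^{\rm E}(\mi x)|\le\min(2,|x|/2)$, the bound \eqref{flin} holds for $f^{\rm E}$. The proof of (ii) under (Sup) therefore applies without change.
\end{proof}

\subsection{Proofs for Section \ref{sec:minimax}}\label{subsec:pf4}
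\begin{proof}[Proof of Proposition \ref{prop:fano}]
Put $t_n=\sqrt\varsigma\,\eps_n$. For $2\le j\le p$, let $P_j$ be the law of $(Y_t)_{t\le n\Delta}$ under \eqref{iso} with $S=t_n\,e_1\wedge e_j$, and let $P_0$ correspond to $S=0$. For large $n$ these models belong to $\cM_n$, and their first rows are at mutual $l_\infty$ distance $t_n$. They have the same initial law, so Girsanov's theorem gives the Kullback--Leibler divergence
\[
{\rm KL}(P_j,P_0)=\frac1{2\underline\sigma^2}\int_0^{n\Delta}\E_j\|t_n(e_1\wedge e_j)Y_t\|_2^2\,\dr t
=\frac{n\Delta t_n^2}{2\varsigma}=\frac{\log p}2.
\]
By Fano's inequality, any rule for identifying $j$ has average error probability at least
\[
1-\frac{(\log p)/2+\log2}{\log(p-1)}\to\frac12.
\]
An estimate with $l_\infty$ error smaller than $t_n/2$ identifies $j$. Hence $\cR_n\ge t_n/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twostep}]
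Since $s$ is fixed, $n\Delta\rho_n^2$ is a constant multiple of $nq^2\Delta^5$.

(i) In both cases a sequence $m$ satisfying Assumption \ref{ass:m} exists, and $\lambda_n\to0$. Theorem \ref{thm:upper} gives $\Prob(\hat T_n=T_0)\to1$. The eigenvalues of $V_{T_0,T_0}$ lie in $[1/\kappa,\kappa]$, and $(G_n-V)_{T_0,T_0}\to0$ in probability. With probability tending to one, therefore, $\tilde\theta_{nT_0^c}=0$ and
\[
(\tilde\theta_n-\theta_0)_{T_0}=\{(G_n)_{T_0,T_0}\}^{-1}\psi_n(\theta_0)_{T_0}.
\]
Put $U_k=(Y_{k\Delta})_{T_0}$ and split the score according to \eqref{decomp}. The vector $\sqrt{N\Delta}\,N^{-1}\sum_{k<N}U_kD_k$ has mean tending to zero by Proposition \ref{prop:score}(i). By Lemma \ref{lem:hw}, its coordinates have variances at most $C\fs(D)^2$, which tends to zero by \eqref{Dsup} or \eqref{Dsub}. Hence
\[
\sqrt{N\Delta}\,\psi_n(\theta_0)_{T_0}=\frac{\sigma_1}{\sqrt{N\Delta}}\sum_{i=0}^{n-1}\bar U_i\big(W^1_{(i+1)\Delta}-W^1_{i\Delta}\big)+o_p(1),
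\]
where $\bar U_i=\sum_lc_lU_{i-l}1_{\{0\le i-l<N\}}$. The leading term is the It\^o integral of an adapted step process, and its quadratic variation is $\sigma_1^2N^{-1}\sum_{i<n}\bar U_i\bar U_i^\top$.

By Lemma \ref{lem:matrix}(iv),
\[
\E\{e_j^\top(Y_t-Y_0)\}^2=-2\{(e^{tA}-I)V\}_{jj}\le C(t+qt^2).
\]
So $\E\|\bar U_i-U_i\|_2^2\le Cs(m\Delta+qm^2\Delta^2)\to0$ uniformly in $m\le i<N$. There are at most $2m=o(N)$ other indices, and all second moments are bounded. Lemma \ref{lem:hw} shows that $N^{-1}\sum_{i<N}U_iU_i^\top-V_{T_0,T_0}\to0$ in probability. The quadratic variation is thus $\sigma_1^2V_{T_0,T_0}+o_p(1)$. The central limit theorem for It\^o integrals gives
\[
\sigma_1^{-1}V_{T_0,T_0}^{-1/2}\sqrt{N\Delta}\,\psi_n(\theta_0)_{T_0}\to^d\mathcal N_{|T_0|}(0,I),
\]
and \eqref{oracle} follows from Slutsky's lemma.

(ii) Take the models of Theorem \ref{thm:alias} with $k=s-2$ and $r=r_n$. They form two separated sequences with the same $T_0$, $V$, $\Sigma$ and sampled law. For any estimator $\bar\theta_n$, the two random variables
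\[
\sqrt{n\Delta}\,(\bar\theta_n-\theta^+)_{k+2},\qquad \sqrt{n\Delta}\,(\bar\theta_n-\theta^-)_{k+2}
\]
differ by the constant $2\sqrt{n\Delta}\,r_n$. This constant has order $\min(nq^2\Delta^5,n\Delta)^{1/2}$, and $n\Delta\to\infty$. If $nq^2\Delta^5\not\to0$, the two variables cannot converge to the same normal law. If $nq^2\Delta^5\to\infty$, they cannot both be bounded in probability.
\end{proof}

\end{document}
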